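# Acting under Long Delays: Markov Policies Become Optimal, and Feedback Fades like an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are executed $m$ steps after they are chosen, the standard solution stores all pending actions, at a cost exponential in $m$. Derman, Dalal and Mannor (2021) proposed that a clock can replace this memory, that is, that non-stationary Markov policies are optimal. We show that this is false at every delay $m\ge1$. We then prove that it becomes true as $m\to\infty$ in every communicating average-reward Markov Decision Process (MDP). Moreover, a Markov policy comes within $\varepsilon$ of every policy whose delay is longer by a factor independent of $m$.

We also determine how slowly the optimal reward can approach its long-delay limit. With $n$ states, the distance is $O((\log^{(n-2)}m)^{-1/4})$, where the logarithm is iterated $n-2$ times, and this number of logarithms is exact. In one five-state MDP driven by fair coins, feedback that is $2^{65536}$ steps old still raises the average reward from $0.5$ to at least $0.52$. Finally, approximating the limit is decidable but TOWER-complete.

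## 1 Introduction

A controller with execution delay must commit to each action before seeing the effect of the previous ones. This raises two questions: how much must it remember, and how much is its outdated feedback still worth? State augmentation settles both in principle, through an MDP with $|\mathcal S||\mathcal A|^m$ states (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003). For long delays, however, that MDP is too large to solve and says little about the dependence on $m$.

Derman et al. (2021) addressed both questions. For the first, they stated that decision rules depending only on the time and the observed state are optimal. For the second, they analyzed a two-state example in which the value of feedback decays geometrically. We answer both questions, for long delays, in all finite communicating MDPs.

**Related works.** The Markov sufficiency claim was extended to random delays by Valensi et al. (2024). Our counterexample applies to that version too. Walsh et al. (2009) showed that delayed planning is NP-hard. Chen et al. (2023) and Lee & Jamieson (2026) obtained polynomial regret bounds, with algorithms that still plan in the augmented space. Liotet et al. (2022) bounded the loss due to delay under Lipschitz assumptions. Such bounds compare with the undelayed problem, whereas we study the opposite limit.

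Our analysis passes through blind MDPs, in which nothing is observed. Their long-run value cannot be approximated in general (Madani et al., 2003). It is the limit of the finite-horizon values (Rosenberg et al., 2002), and eventually periodic plans approach it (Chatterjee et al., 2022). These two facts imply the convergence in Thm. 4.1 and the computability of its limit, but give no rate. We borrow from the latter work the idea of following disjoint reachable sets until they recur. Effective bounds are known when the dynamics forget the past (Chatterjee et al., 2024) or keep revealing the state (Asadi et al., 2026). We assume neither.

Our comparison with a slower competitor follows the resource augmentation viewpoint of Kalyanasundaram & Pruhs (2000). Our hardness proof uses known automata constructions (Paz, 1971; Gimbert & Oualhadj, 2010).

**Contributions.** We establish:

1. A counterexample to Markov sufficiency, valid for all positive delays and all discount factors in $(0,1)$.
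2. A conversion of open-loop plans into deterministic periodic Markov policies. It shows that these policies are asymptotically optimal in every communicating MDP.
3. Upper and lower bounds on the value of outdated feedback, with the same number $n-2$ of iterated logarithms.
4. TOWER-completeness of approximating the long-delay limit.

## 2 Preliminaries: Delayed Average-Reward MDP

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with $n\ge2$ states and rewards in $[0,1]$. Fix a delay $m\ge1$. The process starts from a state $s_0$ and a queue $a_0,\dots,a_{m-1}$. At time $t$, the agent observes $s_t$ and commits $a_{t+m}$. Then $a_t$ is executed, the reward is $r(s_t,a_t)$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$.

A history-dependent policy may use all observed states and all committed actions. A *Markov* policy draws $a_{t+m}$ from a rule $d_t(\cdot|s_t)$. It is *stationary* if $d_t$ does not depend on $t$.

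The *gain* is the long-run average of the expected rewards. Upper bounds on gains refer to the limit superior, and lower bounds to the limit inferior. We define:

- $g_m$, the supremum of the gain over history-dependent randomized policies, initial states and initial queues;
- $g_m^{\rm MD}$, the supremum over deterministic Markov policies of the gain from the *worst* initial state and queue.

Thus $g_m^{\rm MD}\le g_m$.

Let $\bar P$ be the kernel induced by uniformly random actions. The MDP is *communicating* if $\bar P$ is irreducible. In that case, let $\nu$ be its period and $(C_i)_{i\in\mathbb Z/\nu}$ its cyclic classes, so that every action maps $C_i$ into $C_{i+1}$. By the convergence theorem for finite chains, there are a positive multiple $\ell$ of $\nu$ and a number $c>0$ with

$$\bar P^{\ell}(s,s')\ge c\quad\text{whenever $s,s'$ lie in the same cyclic class.}\tag{1}$$

These constants do not depend on $m$.

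A *plan* is a finite word $w$ of actions. Let $R_w(s)$ be its expected total reward from $s$, and set

$$o_L:=\max_{s,\ |w|=L}\frac{R_w(s)}{L},\qquad \rho:=\sup_{s,\ |u|\ge1}\ \liminf_{k\to\infty}\frac{R_{u^k}(s)}{k|u|}.$$

So $\rho$ is the best gain of a periodic plan from the most favorable state. Finally, $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$, and $\log^{(k)}$ is the inverse of $\exp_k$.

## 3 Markov Policies with Delay: A Counterexample

In the following MDP, the agent must keep repeating an action that the state does not identify.

**Example 3.1 (Pair MDP).** Fix $N\ge3$ and $\beta\in[0,1)$. The states are $\mathsf{root}$, $\mathsf{fail}$, waiting states $\sigma_1,\dots,\sigma_N$, and the two-element subsets of $\{1,\dots,N\}$, called pairs. The actions are $0,1,\dots,N$.

- The root leads to a uniformly random waiting state, and $\mathsf{fail}$ leads to itself.
- Action $i$ *succeeds* in $\sigma_i$ and in each pair containing $i$. It then leads to a uniformly random pair containing $i$.
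- Any other action leaves a waiting state unchanged and sends a pair to $\mathsf{fail}$.
- Independently with probability $\beta$, each transition is replaced by a reset to the root.

Successes pay $1$ and all other steps pay $0$. The process starts at the root with a queue of zeros.

**Proposition 3.1.** *For every $m\ge1$, some history-dependent policy has gain at least $1-3m\beta$. Every randomized Markov policy has gain at most*

$$\frac2N+\inf_{L\ge1}\Big(Ne^{-L/(2N)}+2\beta(m+L)\Big).$$

*If $\beta=0$, then for every discount factor $\gamma\in(0,1)$, no Markov policy is discount-optimal.*

The proof is in Appx. A.1. With $\beta=0$, one non-communicating MDP has a gap of $1$ versus $2/N$ at all delays. With $m$ fixed and $\beta>0$ small, a communicating MDP has nearly the same gap. A general positive result therefore needs both a connectivity assumption and a delay that is long relative to the MDP.

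**Remark 3.1.** Prop. 3.1 contradicts Thm. 5.1 of Derman et al. (2021). Their proof treats $a_t$ as independent of $s_t$ given $s_0$, because $a_t$ was chosen earlier. However, both can depend on $s_{t-m}$. Their Delayed-Q algorithm reads the action queue, so the counterexample does not affect their experiments.

Their other conclusion, that non-stationarity is necessary, holds even as $m\to\infty$ (Appx. A.2).

**Proposition 3.2.** *There is a two-state communicating MDP in which, for every $m\ge1$, a deterministic Markov policy has gain $0.9$ and every stationary policy has gain at most $0.5$.*

## 4 The Open-Loop Approach

At time $t$, the next $m$ actions are already fixed, so their conditional expected reward is at most $m\,o_m$. Likewise, a periodic plan can be cut into blocks of any length. Hence

$$g_m\le o_m\qquad\text{and}\qquad \rho\le o_L\quad\text{for all } L.\tag{2}$$

The next result bounds how far a long plan can exceed the periodic ones. It does not require communication.

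**Theorem 4.1 (Open-Loop Convergence).** *Suppose all positive transition probabilities are at least $1/q$, for an integer $q\ge2$. For every integer $N\ge2$,*

$$L\ge\exp_{n-2}\!\big(2^{n+3}(n+1)q^3N^4\big)\quad\Longrightarrow\quad o_L\le\rho+\frac{3n}{N}.$$

The proof, in Appx. B, counts how many independent trajectories a plan can keep apart with certainty. If this number is the same at two widely separated time scales, the plan decomposes into loops that can be repeated forever at little loss. Otherwise the number drops. Every drop after the first costs one exponential.

## 5 A New Algorithm: Plan-and-Repair

A plan attaining $o_M$ needs a favorable initial state, and it may end in a poor one. A Markov policy must restore a favorable state without remembering whether it has already tried, or whether the attempt worked. We let the plan's own value function supply this information.

**Algorithm Description.** Let $w=w_0\cdots w_{M-1}$ and $s^*$ attain $o_M$. Define the *deficit*

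$$\Delta_t(s):=M o_M-R_{w_t\cdots w_{M-1}}(s).$$

Pad $w$ with fewer than $\nu$ actions so that its length $M'$ is a multiple of $\nu$, and index it periodically. Each epoch of length $M'$ begins with $j^*$ repair rounds. Round $j$ has a fixed *burst* $b_j=b_{j,0}\cdots b_{j,\ell-1}$ of actions. For a threshold $\theta$, the rule at time $t$ of the epoch is

$$d_t(s)=\begin{cases}b_{j,i}&\text{if } t=2mj+i,\ \ 0\le j<j^*,\ \ 0\le i<\ell,\ \text{ and }\Delta_t(s)>\theta,\\ w_{t+m}&\text{otherwise.}\end{cases}\tag{3}$$

A successfully repaired trajectory has a small deficit, so it is likely to trigger no further bursts. Appx. C chooses the parameters, aligns the epochs with the cyclic classes, and proves the following.

**Theorem 5.1 (Plan-and-Repair).** *In a communicating MDP, for all $m\ge\ell$ and $M\ge1$, some deterministic periodic Markov policy has gain at least*

$$o_M-7\sqrt{\frac{nm}{cM}}$$

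*from every initial state and queue.*

Taking $M=Km$ and using (2) shows that a shorter delay can substitute for memory.

**Corollary 5.1.** *For all $m\ge\ell$ and integers $K\ge1$, we have $g_m^{\rm MD}\ge g_{Km}-7\sqrt{n/(cK)}$.*

## 6 Long Delays: The Degradation Law

Let $M\to\infty$ in Thm. 5.1, and combine it with (2) and Thm. 4.1. This gives our main result.

**Theorem 6.1 (Asymptotic Optimality of Markov Policies).** *In every communicating MDP with $n$ states, $\rho\le g_m^{\rm MD}\le g_m$ for all $m\ge\ell$. As $m\to\infty$,*

$$g_m\le\rho+O\Big(\big(\log^{(n-2)}m\big)^{-1/4}\Big),$$

*where the constant depends only on $n$ and the smallest positive transition probability. In particular, $g_m-g_m^{\rm MD}\to0$.*

The iterated logarithm is unavoidable. In the next example, every repair carries a small risk of a deeper failure.

**Example 6.1 (Ladder MDP).** Let $h=n-2\ge1$. The states are $\mathsf{ok}$, $\mathsf{risk}$ and traps $z_1,\dots,z_h$. There are $n$ actions:

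- $\mathsf{rest}$ moves $\mathsf{risk}$ to $\mathsf{ok}$ with probability $1/2$ and otherwise changes nothing. It pays $1/2$ in every state.
- $\mathsf{push}_j$, for $0\le j<h$, sends each of $\mathsf{ok},z_1,\dots,z_j$ to $\mathsf{ok}$ or $\mathsf{risk}$ with equal probability. It sends $\mathsf{risk}$ to $z_{j+1}$ and fixes the remaining traps. It pays $1$ in $\mathsf{ok}$ and $\mathsf{risk}$, and $0$ elsewhere.
- $\mathsf{flip}$ sends every state to $\mathsf{ok}$ or $z_h$ with equal probability. It pays $0$.

**Theorem 6.2 (Lower Bound).** *The Ladder MDP is communicating and has $\rho=1/2$. For all large $m$,*

$$g_m\ge g_m^{\rm MD}\ge\frac12+\frac1{11\log^{(n-2)}m}.$$

*If $n\ge5$, then $g_m^{\rm MD}\ge0.52$ for all $3\le m\le\exp_{n-2}(4)$.*

The proof is in Appx. D.1. For $n=5$, the last range extends to $m=2^{65536}$. By Thm. 4.1, no policy that ignores its observations has gain above $1/2$, so the entire excess is due to feedback.

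This slow convergence reflects the computational difficulty of the limit itself. TOWER is the class of problems decidable in time $\exp_k(1)$, where $k$ is an elementary function of the input size. Completeness is under elementary-time reductions, and complete problems have no elementary-time algorithm (Schmitz, 2016).

**Theorem 6.3 (Complexity of the Limit).** *Given a communicating MDP with rational data and a rational $\varepsilon>0$, one can compute $\lim_m g_m$ within $\varepsilon$ in TOWER time. Distinguishing $\lim_m g_m=1/2$ from $\lim_m g_m\ge0.51$ is TOWER-hard.*

The proof, in Appx. D.2, gives the same classification for blind MDPs whose long-run value is promised not to depend on the initial state.

## 7 Discussion

In communicating MDPs with long delays, a clock suffices for near-optimal control, and in general it cannot be dispensed with. Yet feedback may stay useful up to delays that are towers of exponentials in the number of states.

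Our positive results assume a known model and the average-reward criterion, and the constant $c$ in (1) can be exponentially small. The number of logarithms in Thm. 6.1 is exact, but we leave the outer exponent between $1/4$ and $1$. Also, Thm. 6.2 concerns $g_m-\rho$. The Markov gap $g_m-g_m^{\rm MD}$ may vanish much faster, and its true rate remains open.

# Appendix

## A Markov Policies with Delay: A Counterexample

### A.1 Proof of Proposition 3.1

*The history-dependent policy.* Commit the label of the last waiting state observed, or action $1$ if none has been observed. If $\beta=0$, this succeeds with probability $1/N$ at time $m$, and surely at all later times.

Now let $\beta>0$, and let $\tau$ be the last visit to the root up to time $t$. Suppose $m<\tau<t-m$ and the root was not visited in $[\tau-m,\tau)$. Then $a_{\tau+1},\dots,a_{\tau+m}$ all equal the previous label, so they either all succeed or all leave the waiting state unchanged. The later actions up to time $t$ equal the new label, so step $t$ succeeds. The supposition fails with probability at most $(2m+1)\beta+o(1)$ as $t\to\infty$.

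*Markov policies.* Fix $L$. Let $G_i(t)$ be the event that steps $t,\dots,t+m+L$ all succeed with action $i$. On this event, the decisions made at times $t+1,\dots,t+L$ all equal $i$. After a success with $i$ and no reset, the next state is $\{i,j\}$ with probability $1/(N-1)$, for each $j\ne i$. Conditioning step by step gives

$$\mathbb P(G_i(t))\le\prod_{\tau=t+1}^{t+L}\Big(1-\frac{1-d_\tau(i\,|\,\{i,j\})}{N-1}\Big).$$

Since $d_\tau(i|\{i,j\})+d_\tau(j|\{i,j\})\le1$, we get $\mathbb P(G_i(t))\,\mathbb P(G_j(t))\le e^{-L/N}$. Hence $\mathbb P(G_i(t))\le e^{-L/(2N)}$ for all labels $i$ but at most one.

To bound the remaining label, condition on the reset times. Call a step a *switch* if its state is a pair and its action differs from the previous action. As $m\ge1$, that action was committed before the pair was drawn. So a switch succeeds with conditional probability at most $1/(N-1)$, and otherwise nothing succeeds until the next reset.

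The event $G_i(t)$ requires either that the label drawn after the last root visit is $i$, or that the first switch after that visit succeeds. Therefore

$$\mathbb P(G_i(t))\le\frac1N+\Big(1-\frac1N\Big)\frac1{N-1}=\frac2N.$$

Finally, call a maximal interval of successes with one action a *run*. A successful step $t$ for which no $G_i(t)$ holds is among the last $m+L$ steps of its run. Each root visit produces at most $\sum_{k\ge0}(N-1)^{-k}\le2$ runs in expectation, and root visits have frequency $\beta$. Adding the three contributions proves the bound.

*Discounting.* Let $\beta=0$. No policy earns anything before time $m$, or more than $1/N$ in expectation at time $m$. The policy above thus maximizes the expected reward at every step. Any discount-optimal policy must do the same, and so has gain $1>2/N$. ∎

### A.2 Proof of Proposition 3.2

Let $\mathcal S=\mathcal A=\{0,1\}$ and $r(s,a)=\mathbf 1\{a\ne s\}$. Let $s_{t+1}=a_t\oplus\xi_t$, where the $\xi_t$ are independent Bernoulli$(0.1)$. Since $m\ge1$, the noise $\xi_{t-1}$ is independent of $(a_{t-1},a_t)$. The expected reward at time $t\ge1$ is therefore $0.1+0.8\,\mathbb P(a_t\ne a_{t-1})$. Alternating the actions earns $0.9$.

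Under a stationary rule, $a_{t+m+1}\sim d(\cdot|a_t\oplus\xi_t)$. The actions in the $m+1$ residue classes of time form independent Markov chains. Their common kernel has rows at total variation distance at most $0.8$, so all of them converge to the same law, say Bernoulli$(x)$. Thus $\mathbb P(a_t\ne a_{t-1})\to2x(1-x)\le1/2$. ∎

## B The Open-Loop Approach

Run $k$ independent trajectories under the same plan $w$. Two of them *meet* if they occupy the same state at the same time. Let $\alpha_k(w)$ be the probability that no two meet at any time $0,\dots,|w|$, maximized over their initial states. Then $\alpha_1\equiv1$, and

$$\alpha_k(uv)\le\alpha_k(u)\,\alpha_k(v),\qquad \alpha_k(w)<1\ \Longrightarrow\ \alpha_k(w)\le1-q^{-2|w|}.\tag{4}$$

The first property is the Markov property. For the second, every initial tuple admits two paths of length at most $|w|$ that meet, and each path has probability at least $q^{-|w|}$.

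Write $\delta=1/N$, and let the *mean* of a plan $w$ be $\max_sR_w(s)/|w|$.

### B.1 Closing a Plan into Loops

**Lemma B.1.** *Let $1\le k<n$ and $e\ge\delta$. Call a plan $v$ merging if $\alpha_{k+1}(v)\le\delta$. Suppose every plan of length $B$ is merging or has mean at most $\rho+e$. Then every plan $w$ of length $L=2^{n+1}NB$ with $\alpha_k(w)=1$ has mean at most $\rho+e+2\delta$.*

*Proof.* Choose $k$ initial states witnessing $\alpha_k(w)=1$. Let $X_i(t)$ be the set of states reachable at time $t$ from the $i$-th one, and call $X_i$ a *track*. The tracks are nonempty and pairwise disjoint at every time. A trajectory that enters a track stays in it.

Cut $w$ into blocks of length $B$. If no block is merging, we are done.

*Step 1: merging.* Suppose a merging block starts at time $t$. Start one trajectory from an arbitrary state $s$, and one from an arbitrary state of each $X_i(t)$, all independent. The last $k$ never meet one another. Hence the first meets one of them during the block with probability at least $1-\delta$. If $s\in X_i(t)$, it can meet only the $i$-th.

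*Step 2: loops.* Fix a track $X$. A *loop* is a factor $u$ of $w$ between block boundaries $t<t'$ such that its first block is merging and $X(t)=X(t')$. We claim that

$$R_u(s)\le(\rho+\delta)|u|+B\qquad\text{for all }s\in X(t).\tag{5}$$

Let $s'$ minimize $R_u$ on $X(t)$. When $u$ is repeated from $s'$, every repetition starts in $X(t)$ and earns at least $R_u(s')$ in expectation. Thus $R_u(s')\le\rho|u|$.

Now run trajectories from $s$ and $s'$ independently until they meet, and together afterwards. By Step 1, they meet in the first block with probability at least $1-\delta$. Hence $R_u(s)\le R_u(s')+B+\delta|u|$, which proves (5).

*Step 3: decomposition.* Run $w$ from any state. The blocks before the first merging block have mean at most $\rho+e$, and that block earns at most $B$. By Step 1, the trajectory is then outside all tracks with probability at most $\delta$. This event contributes at most $\delta L$ afterwards.

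Otherwise, condition on the state reached and let $X$ be its track. Scan the remaining blocks from left to right:

- If the current block is not merging, remove it.
- If it is merging and starts at $t$, let $t'\ge t$ be the last start of a merging block with $X(t')=X(t)$. Remove the loop $[t,t')$, if it is nonempty, and then the block starting at $t'$.

The second case occurs at most $2^n-1$ times, since it uses each nonempty subset of $\mathcal S$ at most once. By (5) and $e\ge\delta$, each occurrence earns at most $\rho+e$ per step, plus $2B$. The pieces depend only on $w$ and $X$, so the Markov property lets us add these bounds. The total is at most

$$(\rho+e)L+\delta L+2^{n+1}B=(\rho+e+2\delta)L.\qquad∎$$

### B.2 Proof of Theorem 4.1

We construct lengths $L_{n-1},\dots,L_1$ with the following property:

$$\text{every plan of length $L_k$ with $\alpha_k=1$ has mean at most }\rho+3(n-k)\delta.\tag{6}$$

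*Base case.* A single action with $\alpha_n=1$ has $n$ rows with disjoint supports, so it permutes the states. A plan $v$ made of such actions has deterministic trajectories and satisfies $R_v(s)\le\rho|v|+n$. To see this, jump to the last visit of the current state, take one step, and repeat. Each skipped factor returns its initial state to itself, so it earns at most $\rho$ per step. At most $n$ single steps remain.

Let $H=q^2N$ and $B=(n+1)NH$, and consider a plan of length $B$.

- If at least $H$ of its actions have $\alpha_n<1$, then (4) gives $\alpha_n\le(1-q^{-2})^H\le\delta$ for the plan.
- Otherwise, it consists of at most $H$ stretches of permutations and fewer than $H$ other actions. It earns at most $\rho B+(n+1)H=(\rho+\delta)B$.

Lemma B.1 with $e=\delta$ gives (6) for $k=n-1$, with

$$L_{n-1}=2^{n+1}(n+1)q^2N^3.$$

*Induction.* Assume (6) for some $k\ge2$. Let $H=q^{2L_k}N$ and $B=NHL_k$. Cut a plan of length $B$ into $NH$ pieces of length $L_k$.

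- If at least $H$ pieces have $\alpha_k<1$, then (4) gives $\alpha_k\le\delta$ for the plan.
- Otherwise, (6) applies to all but a $\delta$ fraction of the pieces. The mean is at most $\rho+3(n-k)\delta+\delta$.

Lemma B.1, applied with $k-1$, gives (6) for $k-1$, with

$$L_{k-1}=2^{n+1}N^3q^{2L_k}L_k.$$

*Conclusion.* As $\alpha_1\equiv1$, we have $o_{L_1}\le\rho+3(n-1)\delta$. For $L\ge NL_1$, cutting into blocks of length $L_1$ gives $o_L\le o_{L_1}+\delta\le\rho+3n\delta$.

It remains to bound $NL_1$. Let $\lambda=\log_2q\ge1$ and $Y_k=4\lambda NL_k$. Every $L_k$ is at least $\max\{10,\ 4\lambda N,\ 2^{n+1}N^3\}$. Since $x^3\le2^x$ for $x\ge10$,

$$Y_{k-1}\le L_k^3\,2^{2\lambda L_k}\le2^{3\lambda L_k}\le2^{Y_k}.$$

Therefore $NL_1\le Y_1\le\exp_{n-2}(Y_{n-1})$, and $Y_{n-1}\le2^{n+3}(n+1)q^3N^4$. ∎

## C Plan-and-Repair: Proof of Theorem 5.1

Let $\eta=\sqrt{nm/(cM)}$. We may assume $\eta<1/7$, since otherwise the claim is trivial. Note that $\nu\le\ell\le m\le\eta^2M$. Set

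$$J=\lceil\eta M/m\rceil,\qquad t_j=2mj,\qquad T=2mJ,\qquad\theta=2T.$$

Then $T\le2.3\,\eta M$ and $T+m<M$. Number the cyclic classes so that $s^*\in C_0$.

*Step 1: the deficit.* Rewards are nonnegative, so no plan of length at most $M$ earns more than $Mo_M$. Hence $0\le\Delta_t\le M$. Moreover,

$$\sum_{s'}P(s'|s,w_t)\,\Delta_{t+1}(s')=\Delta_t(s)+r(s,w_t).$$

So, while the executed actions follow $w$, the process $\Delta_t(s_t)$ is a submartingale and $\Delta_t(s_t)-t$ is a supermartingale. Since $\Delta_0(s^*)=0$, for each $t\le T$ there is a state $\hat s_t\in C_t$ with $\Delta_t(\hat s_t)\le t$.

*Step 2: random bursts.* Consider one epoch, started from $s\in C_0$ with queue $w_0,\dots,w_{m-1}$. Use rule (3) with all $J$ rounds and independent uniform bursts. For $j<J$, put $\tau_j=t_j+m+\ell\le t_{j+1}$. Let $E_j$ be the event that

- (a) $\Delta_t(s_t)>\theta$ for all $t\in[t_j,t_j+\ell)$;
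- (b) $s_{\tau_j}=\hat s_{\tau_j}$;
- (c) $\Delta_t(s_t)\le\theta$ for all $t\in[\tau_j,T]$.

These events are disjoint, because (c) for one round contradicts (a) for every later round. We bound the three conditional probabilities in turn.

The actions executed in $[t_j,t_j+m)$ follow $w$, since $\ell\le m$. Stop the submartingale when it first drops to $\theta$ or below, or at time $t_j+\ell-1$. Optional stopping shows that, given the past at $t_j$, condition (a) has probability at least $(\Delta_{t_j}(s_{t_j})-\theta)^+/M$.

Under (a), the whole burst $b_j$ is executed in $[t_j+m,\tau_j)$. The burst is independent of the states up to time $t_j+m$. The states $s_{t_j+m}$ and $\hat s_{\tau_j}$ lie in the same cyclic class. By (1), condition (b) has conditional probability at least $c$.

The queue at time $\tau_j$ was committed during $[t_j+\ell,\tau_j)$, so it follows $w$. The executed actions therefore follow $w$ at least until the deficit next exceeds $\theta$. Stopped at that time or at $T$, the process $\Delta_t(s_t)+T-t$ is a nonnegative supermartingale. Under (b), it starts at no more than $T$. By the maximal inequality, (c) has conditional probability at least $1-T/\theta=1/2$.

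Multiplying these bounds and using disjointness gives

$$\sum_{j<J}\mathbb E_s\big(\Delta_{t_j}(s_{t_j})-\theta\big)^+\le\frac{2M}{c}.$$

*Step 3: a deterministic periodic policy.* Sum over the at most $n$ states of $C_0$, and average over $j$ and the bursts. There are an index $j^*<J$ and fixed bursts such that, for all $s\in C_0$,

$$\mathbb E_s\,\Delta_{t_{j^*}}(s_{t_{j^*}})\le\theta+\frac{2nM}{cJ}\le4.6\,\eta M+2\eta M.$$

Keep only the rounds $j<j^*$. This does not change the law of $s_{t_{j^*}}$, and from time $t_{j^*}$ on the executed actions follow $w$. By the definition of the deficit, the epoch earns at least $M(o_M-6.6\eta)$ in expectation.

Repeat these rules with period $M'$. The last $m$ rules of an epoch commit $w_0,\dots,w_{m-1}$ in every state. So if $s_0\in C_0$, every epoch after the first starts in $C_0$ with the required queue, whatever the initial queue was. The gain is at least

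$$o_M-6.6\eta-\nu/M\ge o_M-7\eta.$$

For a general initial state, define $i\in\{0,\dots,\nu-1\}$ by $s_t\in C_{t-i}$. This offset is a function of $(s_t,t)$ and is constant along the trajectory. Committing $d_{t-i}(s_t)$ defines one deterministic periodic Markov policy with the same guarantee from every state. ∎

## D Long Delays: The Degradation Law

### D.1 Proof of Theorem 6.2

Any state can reach any state in exactly three steps, starting with $\mathsf{flip}$. So the MDP is communicating, and (1) holds with $\nu=1$, $\ell=3$ and $c=(2n)^{-3}$.

*The limit.* Resting forever earns $1/2$. Call $\mathsf{ok}$ and $\mathsf{risk}$ *live*. Under any plan, the expected reward of a step is at most $\max\{1/2,\mathbb P(\text{live})\}$. Consider repeating a plan $u$.

- If $u$ contains no push, its gain is at most $1/2$.
- If $u$ contains $\mathsf{flip}$, then after the first flip the probability of $z_h$ is always at least $1/2$.
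- Otherwise, let $j$ be the largest index of a push in $u$. The states $z_{j+1},\dots,z_h$ are absorbing, and we show that one of them is reached almost surely.

In the last case, each $\mathsf{push}_j$ either leaves the trajectory absorbed or can send it to either live state. With positive probability, it then stays in $\mathsf{ok}$ until the last push preceding the next $\mathsf{push}_j$. That push, which may be the original $\mathsf{push}_j$, can send it to $\mathsf{risk}$. It can remain there through the intervening rests and then fall into $z_{j+1}$. The probability of this path is bounded below in terms of $u$, so $\mathbb P(\text{live})\to0$.

Hence $\rho=1/2$.

*A long profitable plan.* Fix an integer $x\ge4$ and let $x_j=\exp_j(x)$, so that $\sum_{j\ge1}1/x_j\le1/8$. Let $V_0$ be the empty plan, and define

$$V_{j+1}=\big(V_j\ \mathsf{rest}^{\,3x_j}\ \mathsf{push}_j\big)^{x_{j+1}^2},\qquad0\le j<h.$$

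Run $V_h$ from $\mathsf{ok}$. The trap $z_{j+1}$ can be entered only by executing $\mathsf{push}_j$ in $\mathsf{risk}$. Each such push follows $3x_j$ rests, so this has probability at most $2^{-3x_j}=x_{j+1}^{-3}$.

For $j+1<h$, that trap is emptied by $\mathsf{push}_{j+1}$. At any time, at most $x_{j+1}^2$ copies of $\mathsf{push}_j$ have occurred since the last $\mathsf{push}_{j+1}$, or since the start if there was none. So the probability of being in $z_{j+1}$ never exceeds $1/x_{j+1}$. The state is therefore live with probability at least $7/8$ at all times.

The fraction of pushes in $V_1$ is $1/(3x+1)$. For $j\ge1$ we have $|V_j|\ge4x_j^2$, so appending $3x_j+1$ actions lengthens $V_j$ by a factor of at most $1+1/x_j$. The fraction of pushes in $V_h$ is thus at least $\frac{7}{8(3x+1)}\ge\frac1{4x}$. Pushes earn at least $7/8$ and rests earn $1/2$, so

$$\frac{R_{V_h}(\mathsf{ok})}{|V_h|}\ge\frac12+\frac3{32x},\qquad|V_h|\ge x_h^2.\tag{7}$$

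Apply Thm. 5.1 with $M=|V_h|$. For $3\le m\le x_h$,

$$g_m^{\rm MD}\ge\frac12+\frac3{32x}-\frac{20n^2}{\sqrt{x_h}}.$$

Taking $x=\lceil\log^{(h)}m\rceil$ proves the first claim, since $x_h\ge2^x$ and $3/32>1/11$. Taking $x=4$ proves the second, since $3/128>0.023$ and the last term is below $0.003$ for $n\ge5$. ∎

### D.2 Proof of Theorem 6.3

By Thm. 6.1, the limit is $\rho$. To approximate it, take $N\ge3n/\varepsilon$ in Thm. 4.1 and compute $o_L$ by enumerating all plans. This takes TOWER time.

For hardness, we need a known reduction from Post's Correspondence Problem (PCP) to probabilistic finite automata. We include its proof to record the length of the accepted word.

**Lemma D.1 (after Paz, 1971; Gimbert & Oualhadj, 2010).** *From a PCP instance of size $I$, one can construct in polynomial time a probabilistic automaton with the following properties. If the instance has no solution, every word is accepted with probability at most $1/2$. If it has a solution of length $t$, some word of length $\exp_2(\mathrm{poly}(I,t))$ is accepted with probability at least $0.99$.*

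*Proof.* Encode the letters by binary blocks of equal length that end in $1$. Let $K$ bound the lengths of the encoded strings. For a word $y$ of indices, let $\varphi(y)$ and $\psi(y)$ be the binary fractions given by its two concatenations. A nonempty $y$ is a solution exactly when these are equal. Otherwise they differ by at least $2^{-K|y|}$.

Both functions are acceptance probabilities: at each bit, stop with probability $1/2$, and accept if the bit stopped at is $1$. So is the function $\chi(y)$ that equals $4^{-K|y|}$ on nonempty words and $0$ on the empty word. Acceptance probabilities are closed under products, complements and convex combinations. Hence

$$f=\tfrac18\big[(1-\varphi^2)+(1-\psi^2)+2\varphi\psi+\chi+2\big]=\tfrac12+\tfrac18\big[\chi-(\varphi-\psi)^2\big]$$

is one as well. It is at most $1/2$ on non-solutions. On a solution of length $t$, it equals $1/2+\zeta$ with $\zeta=4^{-Kt}/8$.

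The final automaton reads rounds of the form $y_1\#\cdots y_r\#\,\mathsf{end}$, ignoring any indices after the last $\#$. Each round begins with a fair choice of a side. At each $\#$, the left side survives with probability $f(y_i)$ and the right side with probability $1-f(y_i)$. At $\mathsf{end}$, a surviving left side enters the absorbing accepting state, and a surviving right side enters an absorbing rejecting state. If the chosen side did not survive, a new round begins.

Without a solution, acceptance is no more likely than rejection in each round, so its total probability is at most $1/2$. With a solution, repeat it $r=50/\zeta$ times per round. The odds of acceptance to rejection are at least $(1+4\zeta)^r\ge200$. After $2^{r+4}$ rounds, the automaton is undecided with probability at most $e^{-8}$. ∎

*The reduction.* Take an instance of any problem in TOWER. Build a Turing machine that halts exactly if the instance is positive, and then does so within $\exp_k(1)$ steps, with $k$ elementary. The standard reduction to PCP (Sipser, 2013, Sec. 5.2) gives an instance that is solvable exactly when the machine halts. The solution spells out the computation, so its length is polynomial in the running time and the machine's size.

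Apply Lemma D.1 and delete the automaton's unreachable states. Choose an elementary $h$ so large that, in the positive case, the accepted word $y$ satisfies $100(|y|+2)\le\exp_h(4)$.

Adjoin the automaton's states to the Ladder MDP with $h$ traps. Add its letters as actions, together with two actions $\mathsf{load}$ and $\mathsf{cash}$:

- $\mathsf{load}$ sends every state to the automaton's initial distribution.
- A letter acts as usual on automaton states and sends ladder states to $z_h$.
- $\mathsf{cash}$ sends the accepting state to $\mathsf{ok}$ and every other state to $z_h$.
- Rests and pushes send automaton states to $z_h$, while $\mathsf{flip}$ treats them like all other states.

The new actions pay $0$. Resting pays $1/2$ everywhere, and pushes pay only in live states. The actions $\mathsf{load}$ and $\mathsf{flip}$ make this MDP communicating.

*Positive instances.* Repeat the plan $\mathsf{load}\ y\ \mathsf{cash}\ V_h$, with $x=4$. By (7),

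$$\rho\ge\frac{0.99\,(1/2+3/128)}{1.01}>0.51.$$

*Negative instances.* Consider repeating a plan $u$. If it has no push, its gain is at most $1/2$, so assume it has one.

Suppose $u$ contains neither $\mathsf{load}$ nor $\mathsf{flip}$. After one period, the trajectory has left the automaton for good. If $u$ contains a letter or $\mathsf{cash}$, the trajectory is then absorbed in $z_h$. If not, $u$ is a ladder plan and Appx. D.1 applies. Either way, the gain is at most $1/2$.

Otherwise, at any time after the first period, consider the most recent $\mathsf{load}$ or $\mathsf{flip}$. After a flip, the probability of $z_h$ is at least $1/2$. After a load, the state can be live only if the subsequent actions begin with a word of letters followed by $\mathsf{cash}$, and the automaton accepted that word. In both cases $\mathbb P(\text{live})\le1/2$. Hence $\rho=1/2$, which proves hardness.

*Blind MDPs.* In any blind MDP, the long-run value from the best initial state lies between $\rho$ and $\inf_Lo_L$. It therefore equals $\rho$, by Thm. 4.1. In our instances, resting earns $1/2$ from every state. Any periodic plan that earns more contains $\mathsf{load}$ or $\mathsf{flip}$, so its gain does not depend on the initial state. The blind value is thus $\rho$ from every state, which gives the classification stated after Thm. 6.3. ∎
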